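# The Limits of Gradient Normalization in Learning Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Özcan, Shi, and Ioannidis (2024) learn set functions by differentiating implicitly through a mean-field fixed point. To make the fixed-point iterations converge in practice, they rescale the gradient of the multilinear relaxation to length $\rho=2/n$, where $n$ is the size of the ground set. We determine how far this normalization can go, for exact gradients and the Euclidean norm. For monotone set functions, we prove that it works and that $\rho$ can be raised to $(4-o(1))/\sqrt n$, but no further. When a batch of two or more ground sets is normalized jointly, the sharp constant is $2\sqrt2$. The proof rests on a new inequality between the Hessian and the gradient of a monotone multilinear function. Without monotonicity, no choice of $\rho$ is safe. For even $n\ge16$, the iterations can take $2^n/n^5$ steps, and for every sufficiently small $\rho$ the normalized equation can have no solution.

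## 1 Introduction

In product recommendation, compound selection, and set anomaly detection, training data record which subset was chosen, but not its utility. Ou et al. (2022) learn a utility from such data by fitting the marginals of a mean-field approximation, which they compute by fixed-point iterations.

Özcan, Shi, and Ioannidis (2024) prove that these iterations converge when the utility is bounded by $1/n$, and they differentiate through the limit. This bound is hard to enforce on a neural network. Their best-performing algorithms instead normalize the gradient at every iteration, and they report convergence experimentally. However, normalization changes the fixed-point equation and makes it independent of the scale of the utility, so their theorem no longer applies. We know of no earlier analysis of the resulting equation.

In this work, we give matching guarantees and counterexamples for it. We call the length $\rho$ of the normalized gradient the *gain*, and we assume exact gradients throughout. Our contributions are as follows:

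- We prove that, for monotone utilities, Euclidean normalization with gain $2/n$ yields a contraction for every $n\ge2$ and every batch size. No bound on the utility is needed.
- We find the asymptotically largest gain for which convergence is guaranteed on monotone utilities: $4/\sqrt n$ for one ground set, and $2\sqrt2/\sqrt n$ for larger batches. Coverage functions give the matching counterexamples.
- We construct non-monotone utilities on which the original iterations converge, while the normalized ones take exponentially many steps or, for small gains, have no fixed point.

Sec. 2 reviews earlier work and Sec. 3 defines the normalized iterations. Sec. 4 states our results, and Sec. 5 concludes. The proofs are in the appendices.

## 2 Related Work

**Learning Set Functions from Optimal Subsets.** The framework we study is due to Ou et al. (2022), and the normalization to Özcan, Shi, and Ioannidis (2024, App. I.3). Shi et al. (2026) replace the fixed-point iterations with gradient ascent on a learned relaxation, and prove guarantees for that different procedure.

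**Convergence of Mean-Field Inference.** Convergence is known for Ising models at high temperature (Jain, Koehler, and Mossel 2018) and, with a suitable initialization, for ferromagnetic ones (Koehler 2019). It is also known for proximal coordinate updates (Baqué et al. 2015) and for weakly correlated blocks (Bhattacharya, Pati, and Yang 2023). These works keep the temperature fixed. Normalization resets it at every step.

**Power Methods.** Iterating a normalized gradient resembles the symmetric higher-order power method. Kofidis and Regalia (2002) show that this method can diverge, and Kolda and Mayo (2011) restore convergence with a shift. Ng, Qi, and Zhou (2009) study a variant for nonnegative tensors. Divergence alone is therefore to be expected in our setting. Non-existence of solutions is a different phenomenon, which our construction derives from the sigmoid. Moreover, monotone multilinear polynomials need not be homogeneous or have nonnegative coefficients.

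**Fourier Inequalities for Monotone Functions.** Talagrand (1996) bounds the second-level Fourier weight of an increasing Boolean function by its first-level weight, up to a logarithmic factor and a universal constant; see also Eldan (2019). We need a scale-invariant bound for real-valued functions, with the exact leading constant in directions orthogonal to the gradient. We prove it using discrete integration by parts, as in Stein's method.

## 3 Problem Setup

### 3.1 Normalized Fixed-Point Iterations

Consider a batch of $b\ge1$ ground sets $V_1,\dots,V_b$, each of size $n\ge2$, with utilities $F_k:2^{V_k}\to\mathbb R$. We treat the ground sets as disjoint. For $\psi\in[0,1]^{bn}$, the multilinear relaxation of the batch is

$$\tilde F(\psi)=\sum_{k=1}^b\sum_{S\subseteq V_k}F_k(S)\prod_{j\in S}\psi_j\prod_{j\in V_k\setminus S}(1-\psi_j).$$

The original iterations are $\psi\leftarrow\sigma(\nabla\tilde F(\psi))$, where $\sigma$ is the coordinatewise sigmoid. Their normalized version iterates the equation

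$$\psi=\sigma\left(\rho\,\frac{\nabla\tilde F(\psi)}{\|\nabla\tilde F(\psi)\|}\right),\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. The algorithm $\mathtt{iDiffMF}_2$ of Özcan, Shi, and Ioannidis (2024) uses $\rho=2/n$, normalizes per batch, and starts from $\psi=\frac12\mathbf 1$.

### 3.2 Change of Variables

Let $r=\rho/2$ and $\psi=\sigma(2h)$, so that $m:=2\psi-1=\tanh h$. Write $f(m)=\tilde F((\mathbf 1+m)/2)$. Then Eq. (1) reads $h=T(h)$, where

$$T(h)=r\,\frac{\nabla f(\tanh h)}{\|\nabla f(\tanh h)\|}.\tag{2}$$

The default start is $h=0$, and all later iterates lie on the sphere $\|h\|=r$. For $b=1$, every multilinear polynomial $f$ arises from a set function.

### 3.3 Challenges

For $b=1$, the original iterations converge if $\sup|\tilde F|<1/n$ (Özcan, Shi, and Ioannidis 2024, Thm. 4.2). No condition of this kind can control $T$, which is unchanged when $\tilde F$ is multiplied by a positive constant. Even the existence of a solution is unclear, since Brouwer's theorem does not apply when the gradient vanishes inside the ball $\|h\|\le r$. Finally, a small gain keeps every marginal close to $1/2$, so one would like to use the largest gain that is safe.

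## 4 Our Results

### 4.1 Convergence Condition for the Normalized Fixed Point

We replace boundedness with a scale-invariant condition.

**Assumption 4.1.** Every $F_k$ is monotone, i.e., $F_k(S)\le F_k(S')$ whenever $S\subseteq S'$, and at least one $F_k$ is not constant.

Under Asm. 4.1, the gradient does not vanish in the open cube, so $T$ is defined everywhere. Any utility becomes monotone after adding a large multiple of $|S|$. This preserves its optimal subsets of each given size, although it changes the fixed point.

Define $\kappa_1=1/2$, and $\kappa_b=1/\sqrt2$ for $b\ge2$.

**Theorem 4.2.** *Suppose that Asm. 4.1 holds and $r<1$. On the ball $\|h\|\le r$, the Jacobian of $T$ has operator norm at most*

$$\omega=\min\left\{r(\sqrt n+r),\ \frac{r}{1-r}\left(\kappa_b\sqrt n+26\,n^{1/6}\right)\right\}.$$

*If $\omega<1$, then Eq. (1) has a unique solution, and the iterations converge to it from every start in $(0,1)^{bn}$.*

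The proof is in App. B. When $\omega<1$, the matrix $I-\partial T$ is invertible at the solution, as implicit differentiation requires. The first term of $\omega$ is elementary, and it is below one for $\rho=2/n$ and all $n\ge2$. The second term is smaller only for large $n$, but it carries the sharp constant. It comes from the following inequality.

**Lemma 4.3.** *Let $f$ be multilinear and coordinatewise nondecreasing on $[-1,1]^n$. Let $g=\nabla f(0)$ and $H=\nabla^2f(0)$. Then, for every unit vector $w$,*

$$\|Hw\|\le\frac{\sqrt n}{2}\Big(\|g\|+|\langle g,w\rangle|\Big)+26\,n^{1/6}\|g\|.$$

The proof is in App. A. The norm of $H$ can be as large as $(1-1/n)\sqrt n\,\|g\|$, as it is for $f(m)=\prod_i(1+m_i)$. The lemma shows that asymptotically only half of this is possible orthogonally to $g$. These are the directions that matter after normalization.

### 4.2 The Largest Safe Gain

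Two disjoint groups of items suffice to match Thm. 4.2.

**Theorem 4.4.** *Let $n\ge4$. Set $N=\lfloor n/2\rfloor$ if $b=1$ and $N=n$ if $b\ge2$, and let*

$$\lambda=\frac{r(N-1)}{\sqrt{2N}},\qquad \mu=\tanh\frac r{\sqrt{2N}}.$$

*Each of the following holds for some batch satisfying Asm. 4.1.*

1. *The Lipschitz constant of $T$ on the ball $\|h\|\le r$ is at least $\lambda$.*
2. *If $\lambda>1$, the iterations started from $\frac12\mathbf 1$ do not converge.*
3. *If $\lambda(1-\mu)>1$, Eq. (1) has at least three solutions.*

*In parts 1 and 2, the utilities are weighted coverage functions, and hence submodular.*

The proof is in App. C. Call a gain *safe* if, for every batch satisfying Asm. 4.1, Eq. (1) has a unique solution that attracts every start in $(0,1)^{bn}$. Let $\rho^*(n,b)$ be the infimum of the gains that are not safe.

**Corollary 4.5.** *Uniformly in the batch size,*

$$\rho^*(n,1)=\frac{4+O(n^{-1/3})}{\sqrt n},\qquad \rho^*(n,b)=\frac{2\sqrt2+O(n^{-1/3})}{\sqrt n}\quad(b\ge2).$$

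*Proof.* For $n\ge4$, Thms. 4.2 and 4.4 give

$$\frac{2}{\kappa_b\sqrt n+27n^{1/6}}\le\rho^*(n,b)\le\frac{2\sqrt{2N}}{N-1}=\frac{2+O(1/n)}{\kappa_b\sqrt n}.\qquad\square$$

Thus, for monotone utilities, the gain $2/n$ can be increased by a factor of order $\sqrt n$, and no more.

This also limits the training loss. The logits of one ground set have $\ell_1$ norm at most $\rho\sqrt n$, and $-\log\sigma(t)\ge\log2-t/2$. The cross-entropy of any observed subset is therefore at least $n\log2-\rho\sqrt n/2$. For gains up to $\rho^*$, the model improves on uniform guessing by at most $2+o(1)$ nats per sample. This does not restrict predictions that use only the order of the marginals.

### 4.3 Non-Existence of the Fixed Point

Submodularity cannot replace monotonicity. For $f(m)=-m_1m_2$, which is a rescaled and shifted cut function, the point $h=(r/\sqrt2,r/\sqrt2)$ has period two at every gain. For general utilities, there may be no fixed point at all.

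**Theorem 4.6.** *There is an absolute constant $\rho_0>0$ such that the following holds for $b=1$, every even $n\ge16$, and every $0<\rho\le\rho_0$. There is a nonempty open set of utilities for which $T$ is defined on the whole sphere $\|h\|=r$, but Eq. (1) has no solution. This set contains a utility of degree at most eight with $\sup|\tilde F|<1/n$.*

The proof is in App. D. The theorem covers $\rho=2/n$ for all large even $n$. For the utility in its last sentence, the original equation has a unique solution that attracts every start. Normalization removes that solution, so there is no implicit function to differentiate, whichever root finder is used.

### 4.4 Complexity

For monotone utilities and $\rho=2/n$, Thms. 4.2 and 4.4 show that the worst-case contraction factor is $(\kappa_b+o(1))/\sqrt n$. After $K$ steps from the default start, the error in $\psi$ is at most $\omega^K/(2n)$. For example, six steps reach accuracy $10^{-6}$ when $n=30$.

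Without monotonicity, the number of steps can be exponential. Whereas Thm. 4.6 concerns exact solutions, this failure occurs on the scale of the sphere itself.

**Theorem 4.7.** *Let $b=1$, let $n\ge10$ be even, and let $\rho>0$. There is a utility with $\sup|\tilde F|<1/n$ for which the iterations from $h=0$ reach a fixed point only after $K\ge2^n/n^5$ steps. Each of these steps has length at least $r$, and the Jacobian of $T$ vanishes at every iterate.*

The proof is in App. E. In particular, a small Jacobian along the observed iterates does not certify fast convergence.

## 5 Conclusion

With exact gradients, Euclidean normalization guarantees convergence for monotone utilities up to a gain of order $1/\sqrt n$, and we identified the leading constant for every batch size. For general utilities, it can remove the fixed point or make the iterations exponentially slow. The exact threshold for finite $n$ and the effect of sampled gradients remain open.

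## A Proof of Lemma 4.3

If $g=0$, monotonicity makes $f$ constant. We may therefore assume $\|g\|=1$.

Let $x$ be uniform on $\{-1,1\}^n$. For a function of $x$, let $\partial_i$ denote half the difference between its values at $x_i=1$ and $x_i=-1$. Put $D_i=\partial_if(x)\ge0$. Then $g_i=\mathbb E D_i$ and $H_{ij}=\mathbb E[D_ix_j]$. For $u\in\mathbb R^n$, write $D_u=\sum_iu_iD_i$.

Split $w=\alpha-\beta$ into its positive and negative parts, and set

$$X=\langle\alpha,x\rangle,\qquad Y=\langle\beta,x\rangle,\qquad p=\|\alpha\|_1,\qquad q=\|\beta\|_1.$$

Then $(Hw)_j=\mathbb E[D_j(X-Y)]$ and $4pq\le(p+q)^2\le n$.

**Step 1: Two exchange inequalities.** Let $\chi=\chi(X,Y)$ be $\Lambda$-Lipschitz in each argument. Flipping $x_k$ changes at most one of $X$ and $Y$, so $|\partial_k\chi|\le\Lambda|w_k|$. Averaging over $x_k$ gives

$$\mathbb E[D_ix_k\chi]=\mathbb E[(\partial_kD_i)\chi]+\mathbb E[D_i\,\partial_k\chi].$$

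Since $\partial_kD_i=\partial_iD_k$ and $D_i,D_k\ge0$, we obtain

$$\big|\mathbb E[D_ix_k\chi]-\mathbb E[D_kx_i\chi]\big|\le\Lambda(g_i|w_k|+g_k|w_i|).$$

By Cauchy–Schwarz, for all $u,v\in\mathbb R^n$,

$$\big|\mathbb E[D_u\langle v,x\rangle\chi]-\mathbb E[D_v\langle u,x\rangle\chi]\big|\le2\Lambda\|u\|\|v\|.$$

Taking $(u,v)=(\alpha,\beta)$ and using $2\|\alpha\|\|\beta\|\le1$ gives

$$\big|\mathbb E[D_\alpha Y\chi]-\mathbb E[D_\beta X\chi]\big|\le\Lambda.\tag{3}$$

Taking $v=\alpha$ and $u$ arbitrary shows that the vector with entries $\mathbb E[D_jX\chi]-\mathbb E[D_\alpha x_j\chi]$ has norm at most $2\Lambda$. Hence there is a vector $e\ge0$ with $\|e\|\le2\Lambda$ such that

$$\mathbb E[D_jX\chi]\le\mathbb E[D_\alpha|\chi|]+e_j\qquad\text{for all }j.\tag{4}$$

**Step 2: Test functions.** Let $L=n^{1/6}$ and $\tau(t)=\min\{1,\max\{0,t-1\}\}$. Note that $t\le2L+t\,\tau(t/L)$ for $t\ge0$. Define

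$$M=|X|-|Y|,\qquad W=\min\{|X|,|Y|\}\,\mathbf 1\{XY<0\},$$

$$\phi_\pm=\tau(\pm M/L),\qquad \eta=\tau(W/L).$$

Then

$$|X-Y|=|M|+2W\le2L+M\phi_+-M\phi_-+2W.\tag{5}$$

The functions $\phi_\pm$ and $\eta$ are $1/L$-Lipschitz in each argument. Where $\phi_+>0$, we have $|X|>L+|Y|$. Where $\eta>0$, we have $|X|,|Y|>L$ and $XY<0$. Differentiating piecewise gives the following Lipschitz constants, where a quotient is defined as zero if its numerator vanishes.

| $\chi$ | $\eta/Y$ | $\operatorname{sgn}(X)\,\eta$ | $\phi_+/X$ | $M\phi_+/X$ |
|---|---|---|---|---|
| $\Lambda$ | $2/L^2$ | $1/L$ | $2/L^2$ | $2/L$ |

**Step 3: The region where $X$ and $Y$ have opposite signs.** Eq. (3) with $\chi=\eta/Y$ gives

$$\mathbb E[D_\alpha\eta]\le\mathbb E[D_\beta\,\eta X/Y]+2/L^2\le2/L^2.$$

We have $W\le2L+|X|\eta$. Applying Eq. (4) with $\chi=\operatorname{sgn}(X)\eta$, we get

$$\big\|(\mathbb E[D_jW])_j\big\|\le2L+2\sqrt n/L^2+2/L.\tag{6}$$

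**Step 4: Splitting the gradient.** Let $g^0_j=\mathbb E[D_j(1-\phi_+-\phi_-)]\ge0$, and define

$$g_j^+=\mathbb E[D_j\phi_+]+g_j^0\mathbf 1\{w_j>0\},\qquad g_j^-=\mathbb E[D_j\phi_-]+g_j^0\mathbf 1\{w_j\le0\}.$$

These vectors are nonnegative and sum to $g$. Set

$$d=\|g^+-g^-\|,\qquad t=|\langle g,w\rangle|,\qquad \Gamma=(d+t)/2.$$

Then $4\langle g^+,g^-\rangle=1-d^2$, so $d\le1$. Moreover,

$$\mathbb E[(D_\alpha-D_\beta)\phi_+]\le\langle g^+,w\rangle\le\Gamma,\qquad \mathbb E[(D_\beta-D_\alpha)\phi_-]\le-\langle g^-,w\rangle\le\Gamma.$$

By Eq. (3) with $\chi=\phi_+/X$,

$$\mathbb E\Big[D_\alpha\frac{M\phi_+}{|X|}\Big]\le\mathbb E[D_\alpha\phi_+]-\mathbb E\Big[D_\alpha Y\frac{\phi_+}{X}\Big]\le\mathbb E[(D_\alpha-D_\beta)\phi_+]+\frac2{L^2}\le\Gamma+\frac2{L^2}.$$

Eq. (4) with $\chi=M\phi_+/X$ now yields $\mathbb E[D_jM\phi_+]\le\Gamma+2/L^2+e_j$, with $\|e\|\le4/L$. Since $M\le p$, we also have $\mathbb E[D_jM\phi_+]\le pg_j^+$.

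The same argument applies to $\phi_-$ after exchanging $\alpha$ and $\beta$. Define

$$z_j^+=\min\{\Gamma,pg_j^+\},\qquad z_j^-=\min\{\Gamma,qg_j^-\}.$$

We conclude that there are vectors $e^\pm\ge0$ with

$$\mathbb E[D_j(\pm M)\phi_\pm]\le z_j^\pm+e_j^\pm,\qquad\|e^\pm\|\le2\sqrt n/L^2+4/L.\tag{7}$$

**Step 5: Combining the bounds.** Eqs. (5)–(7) give

$$\|Hw\|\le\|z^++z^-\|+6L+8\sqrt n/L^2+12/L\le\|z^++z^-\|+26n^{1/6}.$$

All entries of $z^\pm$ lie in $[0,\Gamma]$. Therefore,

$$\begin{aligned}\|z^++z^-\|^2&=\|z^+-z^-\|^2+4\langle z^+,z^-\rangle\\&\le n\Gamma^2+4pq\langle g^+,g^-\rangle\\&\le\frac n4\big((d+t)^2+1-d^2\big)\le\frac n4(1+t)^2.\qquad\square\end{aligned}$$

## B Proof of Theorem 4.2

Fix $\|h\|\le r$ and let $m=\tanh h$, so that $\|m\|\le r$. Let $g$ and $H$ be the gradient and Hessian of $f$ at $m$. After scaling $f$, we may assume $\|g\|=1$. Then

$$\partial T(h)=rPH\Delta,\qquad P=I-gg^\top,\qquad\Delta=\operatorname{diag}(1-m_j^2).$$

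The matrix $H$ is block diagonal. A superscript $k$ denotes the block of $V_k$.

**First bound.** The derivative $\partial f/\partial m_i$ is affine in $m_j$ and nonnegative at $m_j=\pm1$. Hence $|H_{ij}|(1-|m_j|)\le g_i$. For $i\in V_k$ and any $v$,

$$|(H\Delta v)_i|\le g_i\sum_{j\in V_k}(1+|m_j|)|v_j|\le g_i(\sqrt n+r)\|v\|.$$

It follows that $\|\partial T(h)\|\le r(\sqrt n+r)$.

**Second bound.** Let $w$ be a unit vector orthogonal to $g$. Put

$$s_k=\|g^k\|\|w^k\|,\qquad t_k=\langle g^k,w^k\rangle,\qquad u_k=(s_k+|t_k|)/2.$$

Let $f_k$ be the part of $f$ belonging to $V_k$. The function $z\mapsto f_k(m^k+(1-r)z)$ is multilinear and nondecreasing on $[-1,1]^n$. Its gradient and Hessian at zero are $(1-r)g^k$ and $(1-r)^2H^k$. By Lemma 4.3,

$$(1-r)\|H^kw^k\|\le\sqrt n\,u_k+26n^{1/6}s_k.$$

We have $\sum_ks_k\le1$, $|t_k|\le s_k$, and $\sum_kt_k=0$. The first two facts give $\sum_ku_k\le1$. The last two give $|t_k|\le\sum_{l\ne k}s_l$, and so $u_k\le1/2$. Thus $\sum_ku_k^2$ is at most $1/4$ if $b=1$, and at most $1/2$ in general. Consequently,

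$$(1-r)\|Hw\|\le\kappa_b\sqrt n+26n^{1/6}.$$

The second bound follows because $\|PH\|=\|HP\|$ and $\|\Delta\|\le1$.

The ball is convex, and $T$ maps all of $\mathbb R^{bn}$ into it. If $\omega<1$, Banach's fixed-point theorem gives the remaining claims. $\square$

## C Proof of Theorem 4.4

If $b=1$, choose disjoint sets $A,B\subseteq V_1$ of size $N$. If $b\ge2$, take $A=V_1$ and $B=V_2$. Consider the total utilities

$$F_+(S)=\mathbf 1\{A\subseteq S\}+\mathbf 1\{B\subseteq S\},\qquad F_-(S)=\mathbf 1\{S\cap A\ne\emptyset\}+\mathbf 1\{S\cap B\ne\emptyset\}.$$

For $i\in A$, the corresponding partial derivative is $2^{-N}\prod_{j\in A\setminus\{i\}}(1\pm m_j)$, and likewise for $B$.

Let $s=r/\sqrt N$. Consider the arc of vectors $h$ equal to $s\cos\theta$ on $A$, to $s\sin\theta$ on $B$, and to zero elsewhere, with $0<\theta<\pi/2$. The map $T$ preserves this arc. In the coordinate $u=\log\tan\theta$, it acts as

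$$\Phi_\pm(u)=(N-1)\log\frac{1\pm\tanh(s\sin\theta)}{1\pm\tanh(s\cos\theta)}.$$

Both maps are odd and bounded. The map $\Phi_+$ is strictly increasing and $\Phi_-$ is strictly decreasing. Since $d\theta/du=1/2$ at $u=0$,

$$\Phi_+'(0)=\lambda(1-\mu),\qquad\Phi_-'(0)=-\lambda(1+\mu).$$

The second identity proves part 1, as $u=0$ is a fixed point. If $\Phi_+'(0)>1$, boundedness gives a fixed point $u_0>0$. Then $0$ and $\pm u_0$ are all fixed, which proves part 3.

For part 2, multiply the second term of $F_-$ by $e^\varepsilon$, with $\varepsilon>0$. The map becomes $u\mapsto\varepsilon+\Phi_-(u)$. It has exactly one fixed point, which lies in $(0,\varepsilon)$. If $\lambda>1$ and $\varepsilon$ is small, this point is repelling, so an orbit can converge only by landing on it. The first iterate from $h=0$ is $u=\varepsilon$, which is not fixed. As the map is injective, the orbit never lands on the fixed point. $\square$

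## D Proof of Theorem 4.6

The construction uses the fact that the sphere $\|h\|=r$ is not a level set of the entropy. All $O(\cdot)$ terms below have absolute constants, and $r$ is smaller than a suitable absolute constant. Let $N=n/2\ge8$ and $s=r/\sqrt N$.

**Step 1: A polynomial in two variables.** For a function $U(y_1,y_2)$, define

$$\Omega U=\operatorname{artanh}(y_1)\frac{\partial U}{\partial y_2}-\operatorname{artanh}(y_2)\frac{\partial U}{\partial y_1}.$$

We construct $U$ such that $\Omega U>0$ on the closed curve

$$y=\big(\tanh(s\cos\theta),\tanh(s\sin\theta)\big),\qquad\theta\in[0,2\pi].\tag{8}$$

Let $R(y)=\sum_{i=1}^2\int_0^{y_i}\operatorname{artanh}(t)\,dt$, and let $R_k$ be its Taylor polynomial of degree $k$. Since $\Omega R=0$, on the curve we have $\Omega R_4=O(s^6)$ and $\Omega R_8=O(s^{10})$.

Let $c=s^2/2-3s^4/16$. We have $R_4=\sum_i(y_i^2/2+y_i^4/12)$ and

$$\tfrac12\tanh^2\xi+\tfrac1{12}\tanh^4\xi=\tfrac12\xi^2-\tfrac14\xi^4+O(\xi^6).$$

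Using $\cos^4\theta+\sin^4\theta=(3+\cos4\theta)/4$, we find that, on the curve,

$$c-R_4=\frac{s^4}{16}\cos4\theta+O(s^6).$$

Let $J_k(y)=\operatorname{Im}(y_1+\mathrm iy_2)^k$ for $k\in\{4,8\}$. On the curve, $J_k=O(s^k)$ and $\Omega J_k=ks^k\cos k\theta+O(s^{k+2})$. Define

$$U=R_8+(c-R_4)J_4-\frac1{64}J_8.$$

By the product rule,

$$\Omega U=\frac{s^8}4\cos^24\theta-\frac{s^8}8\cos8\theta+O(s^{10})=\frac{s^8}8+O(s^{10})>0.\tag{9}$$

Note that $U$ equals $(y_1^2+y_2^2)/2$ plus terms of degrees four to eight with bounded coefficients.

**Step 2: A set function.** Split the ground set into halves $A$ and $B$. Let $E_k$ be the $k$-th elementary symmetric polynomial in $N$ variables, divided by $\binom Nk$. Form $f$ by the classical polarization of $U$, which replaces each monomial $y_1^ky_2^l$ with $E_k(m_A)E_l(m_B)$.

The polynomial $f$ is multilinear, has degree at most eight, and is symmetric within each half. If $m$ equals $y_1$ on $A$ and $y_2$ on $B$, then $f(m)=U(y)$. At such a point, $\nabla f$ equals $N^{-1}\partial U/\partial y_1$ on $A$ and $N^{-1}\partial U/\partial y_2$ on $B$.

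For $\|m\|_\infty\le r$, $k\ge2$, and $i\ne j$,

$$\left|\frac{\partial^2E_k}{\partial m_i\partial m_j}\right|\le\frac{k(k-1)}{N(N-1)}r^{k-2}.$$

For $k=2$, this derivative is the constant $2/(N(N-1))$. Also, $|E_l|\le r^l$. Hence, for distinct $i,j$ in the same half, the Hessian of $f$ satisfies

$$N(N-1)H_{ij}=1+O(r^2)>0.\tag{10}$$

**Step 3: There is no solution.** Suppose that $\|h\|=r$, $m=\tanh h$, and

$$\nabla f(m)=\nu h\qquad\text{for some }\nu\ge0.\tag{11}$$

For distinct $i,j$ in the same half, symmetry and multilinearity give

$$\nu(h_i-h_j)=\frac{\partial f}{\partial m_i}-\frac{\partial f}{\partial m_j}=-(m_i-m_j)H_{ij}.$$

The differences $h_i-h_j$ and $m_i-m_j$ have the same sign, so Eq. (10) forces $h_i=h_j$. Thus $m$ is constant on each half, and its two values lie on the curve (8). Eq. (11) then implies $\Omega U=0$, contradicting Eq. (9).

Hence Eq. (11) has no solution on the sphere. The case $\nu=0$ shows that $T$ is defined there, and the case $\nu>0$ shows that it has no fixed point. By compactness of the sphere, both properties persist under small perturbations of the utility. Positive scaling also preserves them, and gives $\sup|\tilde F|<1/n$. $\square$

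## E Proof of Theorem 4.7

Let $N=n/2\ge5$. Following the greedy argument of Gilbert (1952), repeatedly choose an $N$-element set together with its complement, and discard all $N$-element sets within Hamming distance four of either. Each chosen set accounts for at most $1+N^2+\binom N2^2\le N^4$ discarded sets. We obtain

$$K\ge\binom nN\Big/N^4\ge2^n/n^5$$

sets at pairwise distance at least five.

List them as $S_1,\dots,S_K$, one complementary pair at a time. In every pair, at least one member is at distance at least $N$ from the previously listed set, and we list that member first. Put $S_0=\emptyset$ and $S_{K+1}=S_K$. Then $S_k$ and $S_{k+1}$ are at distance at least $N$ for $0\le k<K$.

The Hamming balls of radius two around $S_0,\dots,S_K$ are disjoint. Define $G(S)=|S\cap S_{k+1}|$ on the ball around $S_k$, and $G(S)=0$ outside these balls. Let $\tilde G$ be the multilinear polynomial on $\mathbb R^n$ that interpolates $G$ on $\{0,1\}^n$. Its first and second derivatives at a vertex depend only on values within distance two. Therefore,

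$$\nabla\tilde G(\mathbf 1_{S_k})=\mathbf 1_{S_{k+1}},\qquad\nabla^2\tilde G(\mathbf 1_{S_k})=0\qquad(0\le k\le K).$$

Let $s=r/\sqrt N$ and $f(m)=\delta\,\tilde G(m/\tanh s)$, where $\delta>0$ is small enough that $\sup|\tilde F|<1/n$. By Eq. (2),

$$T(s\mathbf 1_{S_k})=s\mathbf 1_{S_{k+1}},\qquad\partial T(s\mathbf 1_{S_k})=0.$$

The iterations from $h=0$ thus reach a fixed point after exactly $K$ steps, each of length at least $s\sqrt N=r$. $\square$
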